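\documentclass{article}
\usepackage[margin=1.15in]{geometry}
\usepackage{amsmath,amssymb,amsthm,tikz}
\usepackage[square]{natbib}

\newcommand{\oms}{\{\!\!\{}
\newcommand{\cms}{\}\!\!\}}
\newcommand{\g}{\mathbf{g}}
\newcommand{\h}{\mathbf{h}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\atp}{\mathsf{atp}}
\newcommand{\xhdr}[1]{\medskip\noindent\textbf{#1}\ }

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}

\title{Ordered Subgraph Aggregation Networks:\\ A Pigeonhole Proof of the Hierarchy}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Ordered subgraph aggregation networks ($k$-OSANs) run message passing once for every way of marking $k$ vertices. Qian, Rattan, Geerts, Morris, and Niepert proved that their expressive power grows strictly with $k$. That proof rests on Cai--F\"urer--Immerman graphs and on lower bounds for the higher-dimensional Weisfeiler--Leman algorithm. Here, we give a short, self-contained proof that uses no such lower bound, no logic, and no pebble game. We arrange hexagons and pairs of triangles in a ring of $k+2$ layers. A vertex and $k$ marks always miss a layer, and in that layer message passing cannot tell a hexagon from two triangles. The separating graphs are connected, unlabeled, and have $26(k+2)$ vertices.
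\end{abstract}

\section{Introduction}

Message-passing graph neural networks (GNNs) distinguish no more graphs than the $1$-dimensional Weisfeiler--Leman algorithm ($1$-WL) \citep{Morris,Xu}. For example, they confuse a hexagon with two disjoint triangles. Subgraph-enhanced GNNs overcome such failures by marking or deleting a few vertices and pooling over all choices.

To compare these architectures, \citet{Qian} introduced $k$-OSANs, which mark ordered $k$-tuples of vertices. Their main result, Theorem~3 of their paper, is that $(k+1)$-OSANs are strictly more expressive than $k$-OSANs for every $k\ge1$.

\xhdr{Present work} We derive this theorem from the hexagon example. Specifically,
\begin{itemize}
\item we construct, for each $k$, two graphs of linear size and bounded degree that $k+1$ marks distinguish and $k$ marks do not. The lower bound consists of one induction, one swap of two vertices, and the pigeonhole principle.
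\item We obtain the theorem at full strength. The lower bound allows any depth, global aggregation, and subgraph selection. The upper bound needs only aggregation over neighbors and no vertex labels.
\item We use the same construction for the vertex-subgraph variant of $k$-OSANs, which \citet{Qian} treat with a separate family of graphs, and to separate $k$-OSANs from $(k+1)$-WL.
\end{itemize}
The separations themselves are known. Our contribution is the proof.

\subsection{Related work}

\xhdr{Hierarchies for marked graphs} \citet{Qian} use the grid graphs of \citet{Furer}, Cai--F\"urer--Immerman (CFI) graphs over cliques \citep{CFI}, and a bound of \citet{Geerts}. The shortest earlier argument we know of can be extracted from theirs. It bounds $k$-OSANs by $(k+1)$-WL, quotes that $(k+1)$-WL fails on the CFI graphs over $K_{k+3}$, and separates these graphs with $k+1$ marks. The difficulty lies in the quoted step, whose standard proof characterizes $(k+1)$-WL by a pebble game and then gives a strategy that keeps a twist away from moving pebbles. These graphs have size exponential in $k$.

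\citet{Zhou} place the vertex-subgraph variant in a strict two-parameter hierarchy. \citet{Zhang} characterize that variant by homomorphism counts, using tree decompositions, pebble games, and F\"urer graphs. \citet{Rassmann} separate related counting logics through CFI graphs and a cops-and-robber game. The last two works also imply that no fixed number of marks captures $2$-WL.

\xhdr{Origins of the ingredients} The closest construction is that of \citet[Theorem~3.9]{Rattan}, who attach hexagons and pairs of triangles to a $4$-cycle to defeat one mark. For $k$ marks in the vertex-subgraph variant, \citet{Qian} attach growing CFI gadgets to the same cycle. We keep the small gadgets and lengthen the cycle instead.

Gadgets that conceal edges from $1$-WL appear in \citet{Anders}. \citet{Papp} compare two cycles with one of twice the length, and argue that marks are needed all around a cycle when the number of rounds is bounded. Concealing the edges removes this restriction. Moving a twist by isomorphisms goes back to \citet{CFI}, and choosing the isomorphism by the base positions of a tuple is standard \citep{Qian,Neuen}. In our combination of these ideas, the twist is placed once and never moved again, so no game is needed.

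\section{Preliminaries}

Graphs are finite, simple, and undirected. We write $N(v)$ for the neighborhood of $v$ and $\oms\dots\cms$ for multisets. An ordered $k$-vertex subgraph of $G$ is given by a tuple $\g=(g_1,\dots,g_k)\in V(G)^k$, whose entries we call \emph{marks}. The \emph{atomic type} $\atp(v,\g)$ records the equalities and adjacencies among $v,g_1,\dots,g_k$, and their labels, if any. We use the folklore indexing of $k$-WL.

\section{Ordered subgraph aggregation and its hierarchy}

We recall the two models of \citet[Section~3]{Qian} and then state the results.

\subsection{Ordered subgraph WL}

The algorithm $k$-OSWL starts from $C_0(v,\g)=\atp(v,\g)$ and computes
\begin{equation}\label{eq:refine}
C_{t+1}(v,\g)=\bigl(C_t(v,\g),\ \oms C_t(u,\g)\mid u\in N(v)\cms,\ \oms C_t(u,\g)\mid u\in V(G)\cms\bigr).
\end{equation}
It pools first over tuples and then over vertices,
\[
C_t(v)=\oms C_t(v,\g)\mid \g\in V(G)^k\cms,\qquad C_t(G)=\oms C_t(v)\mid v\in V(G)\cms,
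\]
and \emph{distinguishes} $G$ and $H$ if $C_t(G)\ne C_t(H)$ for some $t$. A superscript names the graph where necessary. \citet{Qian} let a round aggregate over $N(v)$ or over $V(G)$, and \eqref{eq:refine} does both. The \emph{local} version omits the last multiset in \eqref{eq:refine}.

\subsection{Ordered subgraph MPNNs}

A $k$-OSAN computes an initial feature $\h^{(0)}_{v,\g}$ and a selector $\pi_{v,\g}$ from $\atp(v,\g)$. For some depth $T$, it then computes
\begin{align*}
\h^{(t+1)}_{v,\g}&=\mathsf{UPD}^{(t+1)}\bigl(\h^{(t)}_{v,\g},\,\mathsf{AGG}^{(t+1)}(\oms \h^{(t)}_{u,\g}\mid u\in\square\cms)\bigr),\\
\h_v&=\mathsf{SAGG}\bigl(\oms \h^{(T)}_{v,\g}\mid \g\in V(G)^k,\ \pi_{v,\g}\ne0\cms\bigr),\\
\h_G&=\mathsf{READOUT}\bigl(\oms \h_v\mid v\in V(G)\cms\bigr).
\end{align*}
The named maps are parameterized functions such as neural networks, and $\square$ is $N(v)$ or $V(G)$. The network is \emph{local} if $\square$ is always $N(v)$. It distinguishes $G$ and $H$ if $\h_G\ne\h_H$. The \emph{vertex-subgraph} variants of both models pool in the opposite order; see Appendix~\ref{app:vs}.

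\xhdr{Expressive power of $k$-OSANs} The first three statements are numbered as in \citet{Qian}. To begin with, we may argue about colors in place of features.

\begin{proposition}\label{prop:equal}
Some $k$-OSAN distinguishes two given graphs if and only if $k$-OSWL does. The same holds for the local versions.
\end{proposition}

The next statement locates $k$-OSANs in the WL hierarchy. Our proof of the main theorem does not use it.\footnote{Incomparability requires $k\ge2$, since a $1$-OSAN can ignore its mark and simulate $1$-WL.}

\begin{proposition}\label{prop:wl}
For $k\ge1$, $(k+1)$-WL is strictly more expressive than $k$-OSANs, and $k$-OSANs distinguish some graphs that $k$-WL does not. For $k\ge2$, $k$-WL and $k$-OSANs are incomparable.
\end{proposition}

We prove the hierarchy theorem in the following explicit form.

\begin{theorem}\label{thm:main}
For every $k\ge1$, each function computed by a $k$-OSAN is computed by a $(k+1)$-OSAN. Moreover, there are two connected unlabeled graphs on $26(k+2)$ vertices that a local $(k+1)$-OSAN distinguishes and no $k$-OSAN does.
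\end{theorem}

The two graphs encode two cycles of length $k+2$ and one cycle of length $2(k+2)$, in such a way that reading an edge costs a mark. A vertex reads its own edge for free, since it pools over all tuples. Hence, seeing a whole short cycle takes exactly $k+1$ marks. Appendix~\ref{app:main} gives the complete proof. A shorter ring handles the other pooling order.

\begin{proposition}\label{prop:vs}
For every $k\ge1$, vertex-subgraph $(k+1)$-OSANs are strictly more expressive than vertex-subgraph $k$-OSANs.
\end{proposition}

\section{Conclusion}

We proved that the $k$-OSAN hierarchy is strict by repeating one six-vertex failure of $1$-WL around a ring. The separating graphs are all distinguished by $2$-WL (Appendix~\ref{app:wl}), so the theorem does not require graphs that are hard for higher-dimensional WL.

\begin{thebibliography}{99}

\bibitem[Anders et~al.(2021)]{Anders}
M.~Anders, J.~Brachter, and P.~Schweitzer. A characterization of individualization-refinement trees. arXiv:2109.07302, 2021.

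\bibitem[Cai et~al.(1992)]{CFI}
J.~Cai, M.~F\"urer, and N.~Immerman. An optimal lower bound on the number of variables for graph identification. \emph{Combinatorica}, 12(4):389--410, 1992.

\bibitem[F\"urer(2001)]{Furer}
M.~F\"urer. Weisfeiler-Lehman refinement requires at least a linear number of iterations. In \emph{ICALP}, 2001.

\bibitem[Geerts and Reutter(2022)]{Geerts}
F.~Geerts and J.~L. Reutter. Expressiveness and approximation properties of graph neural networks. In \emph{ICLR}, 2022.

\bibitem[Morris et~al.(2019)]{Morris}
C.~Morris, M.~Ritzert, M.~Fey, W.~L. Hamilton, J.~E. Lenssen, G.~Rattan, and M.~Grohe. Weisfeiler and Leman go neural: Higher-order graph neural networks. In \emph{AAAI}, 2019.

\bibitem[Neuen(2023)]{Neuen}
D.~Neuen. Homomorphism-distinguishing closedness for graphs of bounded tree-width. arXiv:2304.07011, 2023.

\bibitem[Papp and Wattenhofer(2022)]{Papp}
P.~A. Papp and R.~Wattenhofer. A theoretical comparison of graph neural network extensions. In \emph{ICML}, 2022. arXiv:2201.12884.

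\bibitem[Qian et~al.(2022)]{Qian}
C.~Qian, G.~Rattan, F.~Geerts, C.~Morris, and M.~Niepert. Ordered subgraph aggregation networks. In \emph{NeurIPS}, 2022. arXiv:2206.11168.

\bibitem[Ra{\ss}mann et~al.(2025)]{Rassmann}
S.~Ra{\ss}mann, G.~Schindling, and P.~Schweitzer. Finite variable counting logics with restricted requantification. In \emph{CSL}, 2025. arXiv:2411.06944.

\bibitem[Rattan and Seppelt(2023)]{Rattan}
G.~Rattan and T.~Seppelt. Weisfeiler--Leman and graph spectra. In \emph{SODA}, 2023. arXiv:2103.02972.

\bibitem[Xu et~al.(2019)]{Xu}
K.~Xu, W.~Hu, J.~Leskovec, and S.~Jegelka. How powerful are graph neural networks? In \emph{ICLR}, 2019.

\bibitem[Zhang et~al.(2024)]{Zhang}
B.~Zhang, J.~Gai, Y.~Du, Q.~Ye, D.~He, and L.~Wang. Beyond Weisfeiler-Lehman: A quantitative framework for GNN expressiveness. In \emph{ICLR}, 2024. arXiv:2401.08514.

\bibitem[Zhou et~al.(2023)]{Zhou}
C.~Zhou, X.~Wang, and M.~Zhang. From relational pooling to subgraph GNNs: A universal framework for more expressive graph neural networks. In \emph{ICML}, 2023. arXiv:2305.04963.

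\end{thebibliography}

\appendix

\section{$k$-OSWL and $k$-OSAN: Proofs}\label{app:main}

\subsection{Equivalence of the two models}

We include the usual argument \citep{Morris,Xu} for completeness.

\begin{proof}[Proof of Proposition~\ref{prop:equal}]
By induction, $\h^{(t)}_{v,\g}$ and $\pi_{v,\g}$ are functions of $C_t(v,\g)$. So $\h_G$ is a function of $C_T(G)$.

Conversely, two given graphs have finitely many colors up to a given round. Encode these as one-hot vectors. A sum of such vectors determines the multiset of summands, and a multilayer perceptron can realize any map on a finite set. Hence, one sum and one perceptron for each multiset in \eqref{eq:refine} compute the encoding of the next color. With $\pi\equiv1$, the two pooling steps are simulated in the same way.
\end{proof}

\subsection{Separation results}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
A $(k+1)$-OSAN reproduces a $k$-OSAN by setting $\pi_{v,\g}=0$ whenever $g_{k+1}\ne g_k$ and otherwise ignoring the last mark. The separation follows from Proposition~\ref{prop:equal} and Lemmas~\ref{lem:lower} and~\ref{lem:upper} below.
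\end{proof}

\xhdr{Construction of $G$ and $H$} Let $m=k+2$. The \emph{frame} has the vertices $(i,a)\in\Z_m\times\Z_2$, called \emph{ports}, and an edge from $(i,a)$ to $(i+1,b)$ for all $i,a,b$. This edge is \emph{straight} if $a=b$ and \emph{crossed} otherwise. \emph{Layer} $i$ consists of the ports $(i,0),(i,1)$ and the four edges from them to $(i+1,0),(i+1,1)$.

Declare some frame edges \emph{red}. Then replace every frame edge, red or not, by a \emph{cell} of six new vertices, each adjacent to both ends of the edge. The cell belongs to the layer of its edge. Number its vertices $1,\dots,6$ and join them by
\[
\text{the triangles $123$ and $456$ if the edge is red,}\qquad\text{the hexagon $123456$ otherwise.}
\]
The result is a connected unlabeled graph on $26m$ vertices, and its vertex set does not depend on the red edges. We use the following choices; see Figure~\ref{fig:ring}.
\begin{itemize}
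\item In $G$, the red edges are the straight ones. They form two $m$-cycles.
\item In $H_i$, the red edges are the crossed ones in layer $i$ and the straight ones elsewhere. They form one $2m$-cycle. We call layer $i$ the \emph{twist} and put $H=H_0$.
\end{itemize}

\begin{figure}[ht]
\centering
\begin{tikzpicture}
\foreach \s/\lab in {0/G,1/H}{
\begin{scope}[shift={(6*\s,0)}]
\foreach \x in {0,...,3}{\foreach \y in {0,1}{\foreach \z in {0,1}{
  \draw[gray] (\x,\y)--(\x+1,\z);}}}
\draw[red,ultra thick] (0,\s)--(1,0)--(4,0) (0,1-\s)--(1,1)--(4,1);
\foreach \x in {0,...,4}{\fill (\x,0) circle (2.5pt) (\x,1) circle (2.5pt);}
\node at (2,-0.5) {$\lab$};
\end{scope}}
\end{tikzpicture}
\caption{The frame for $k=2$, with the first and last columns identified. Thick red edges become pairs of triangles, and thin edges become hexagons.}
\label{fig:ring}
\end{figure}

\xhdr{Hiding and moving the twist} An unmarked twist is invisible, and the twist can be moved to any layer.

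\begin{lemma}\label{lem:hide}
If no mark of $\g$ lies in layer $i$, then $C^G_t(v,\g)=C^{H_i}_t(v,\g)$ for all $v$ and $t$.
\end{lemma}

\begin{proof}
The two graphs differ only inside the four cells of layer $i$. We use induction on $t$, adding the claim that the color is constant on each of these cells. Both claims hold for $t=0$, because these cells contain no mark and the vertices of a cell have the same neighbors outside it.

For the step, the first and last entries of \eqref{eq:refine} agree in the two graphs by induction. A vertex outside the four cells has the same neighbors in both graphs. For a vertex inside one of them, the neighbors in either graph are the two ports of its cell and two vertices of its own color. Both claims follow.
\end{proof}

\begin{lemma}\label{lem:move}
There is an isomorphism $H_i\to H_{i+1}$ that preserves every layer and moves only vertices of layers $i$ and $i+1$.
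\end{lemma}

\begin{proof}
Swap the ports $(i+1,0)$ and $(i+1,1)$, and carry each cell along with its edge. This exchanges straight and crossed edges in layers $i$ and $i+1$ and changes nothing else.
\end{proof}

\xhdr{Counting the marks} The pigeonhole principle now gives the lower bound.

\begin{lemma}\label{lem:lower}
The $k$-OSWL does not distinguish $G$ and $H$.
\end{lemma}

\begin{proof}
Fix $t$, a layer $j$, and a vertex $v$ in it. For $p\in\Z_m^k$ and any of our graphs $X$, let
\[
M(X,p)=\oms C^X_t(v,\g)\mid g_r\text{ lies in layer }p_r\text{ for all }r\cms .
\]
There are $k+2$ layers, so we can choose $i\notin\{j,p_1,\dots,p_k\}$. Then
\[
M(G,p)=M(H_i,p)=M(H_{j+1},p).
\]
The first equality is Lemma~\ref{lem:hide}. For the second, compose the isomorphisms $H_{j+1}\to H_{j+2}\to\dots\to H_i$ of Lemma~\ref{lem:move}. They preserve layers and move only vertices of layers $j+1,\dots,i$, so they fix $v$.

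The union over all $p$ gives $C^G_t(v)=C^{H_{j+1}}_t(v)$. Thus layer $j$ has the same multiset of vertex colors in $G$ as in $H_{j+1}$, and hence, by Lemma~\ref{lem:move}, as in $H$. The union over all $j$ gives $C_t(G)=C_t(H)$.
\end{proof}

\begin{lemma}\label{lem:upper}
The local $(k+1)$-OSWL distinguishes $G$ and $H$.
\end{lemma}

\begin{proof}
Call a vertex \emph{red} if it lies in the cell of a red edge. Red vertices lie on $5$ triangles, other cell vertices on $4$, and ports on $24$. Two vertices of the same cell have at least two common neighbors. For vertices of different cells, the only possible common neighbor is a shared port.

A \emph{necklace} is a cyclic sequence of $m$ red vertices in which any two have at most one common neighbor and consecutive ones have exactly one. Equivalently, the vertices lie on $m$ distinct red edges, each meeting the next. So $G$ has a necklace. The graph $H$ has none, since $m\ge3$ and its red edges form a $2m$-cycle. It remains to show that, for large $t$, the color $C_t(v)$ determines whether $v$ starts a necklace.

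The color $C_1(u,\g)$ determines $|N(u)\cap N(g_r)|$. Summing over $u\in N(g_r)$ counts each triangle through $g_r$ twice, so $C_2(g_r,\g)$ determines whether $g_r$ is red. Let $t-2$ be at least the diameter of both graphs. Unfolding the recursion shows that $C_t(v,\g)$ determines the set of all colors $C_2(u,\g)$, among which that of $g_r$ is identified by its atomic type.

Hence, $C_t(v,\g)$ tells which marks are red and how many common neighbors any two of the $m$ vertices $v,g_1,\dots,g_{k+1}$ have. Finally, the tuple $\g=(v,\dots,v)$, again identified by its atomic type, tells whether $v$ is red. So $C_t(v)$ determines whether $(v,\g)$ is a necklace for some $\g$.
\end{proof}

This completes the proof of Theorem~\ref{thm:main}.

\section{Vertex-subgraph $k$-OSWL and $k$-OSAN: Proofs}\label{app:vs}

In this variant, a tuple receives the color $C_t(\g)=\oms C_t(v,\g)\mid v\in V(G)\cms$, and a graph receives the multiset of its tuple colors. The networks likewise pool first over vertices, and then over the tuples $\g$ with $\pi_{v,\g}\ne0$ for some $v$. The proof of Proposition~\ref{prop:equal} and the simulation of $k$ marks by $k+1$ marks carry over unchanged.

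\begin{proof}[Proof of Proposition~\ref{prop:vs}]
Build $G$ and $H$ with $m=k+1$ layers. For $m=2$, the frame has parallel edges, which does not affect Lemmas~\ref{lem:hide} and~\ref{lem:move}. Every $p\in\Z_m^k$ misses some layer $i$. By the two lemmas, the tuples with layers $p$ have the same multiset of colors in $G$, in $H_i$, and in $H$. So $k$ marks do not distinguish $G$ and $H$.

As in the proof of Lemma~\ref{lem:upper}, the color $C_2(\g)$ tells which marks are red and how many common neighbors any two have. For $m\ge3$, it therefore tells whether $k+1$ marks form a necklace, which is possible only in $G$. For $m=2$, it tells whether two marks are red with exactly one common neighbor, which is possible only in $H$.
\end{proof}

\section{Comparison of $k$-OSWL and $k$-WL}\label{app:wl}

Only this appendix relies on outside results, namely the following two.
\begin{enumerate}
\item[(i)] The $k$-WL distinguishes two graphs if and only if some first-order sentence with counting quantifiers and $k+1$ variables does \citep[Theorem~5.2]{CFI}.
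\item[(ii)] For a graph $B$ and $U\subseteq V(B)$, let $B_U$ have the vertices $(x,S)$, where $S$ is a set of edges at $x\in V(B)$ whose size is odd exactly if $x\in U$. Join $(x,S)$ and $(y,S')$ if $xy\in E(B)$ and $xy\notin S\triangle S'$. If $B$ is connected with treewidth at least $k+1$, then $k$-WL does not distinguish $B_\emptyset$ and $B_{\{u\}}$ for any $u$ \citep[Lemma~4.4 with Theorems~4.2 and~5.1]{Neuen}.
\end{enumerate}

\begin{proof}[Proof of Proposition~\ref{prop:wl}]
On graphs of a fixed order, induction on $t$ defines each color $C_t(v,\g)$ by a counting formula with $k$ variables for the marks and two for the refinement. Nested counting quantifiers express the number of tuples satisfying a formula without further variables. Hence, each value of $C_t(G)$ is defined with $k+2$ variables, and $(k+1)$-WL bounds $k$-OSWL by (i).

Now take the graphs $G$ and $H$ of Appendix~\ref{app:main}. The ports are the vertices of degree $24$, and the red vertices are those on a triangle without ports. Together they induce a connected subgraph in $H$ and a disconnected one in $G$. Three variables suffice to define these sets and to express reachability within them in at most $26m$ steps. So $2$-WL distinguishes $G$ and $H$. By Lemma~\ref{lem:lower}, the above bound is strict, and for $k\ge2$ the $k$-WL distinguishes graphs that $k$-OSANs do not.

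The remaining direction is itself a lower bound for $k$-WL. Here we follow the clique argument of \citet{Qian} and claim no simplification. Apply (ii) to $B=K_{k+2}$. The vertices $(x,\emptyset)$ form a $(k+2)$-clique in $B_\emptyset$. Such a clique in $B_{\{u\}}$ would define a subgraph of $B$ with exactly one vertex of odd degree, which is impossible. The color $C_1(v,\g)$ tells whether the $k$ marks, $v$, and some neighbor of $v$ form a $(k+2)$-clique, so $k$-OSWL distinguishes the two graphs.
\end{proof}

\end{document}
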